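# Small Encoders for Inverse Lipschitz Decoders: A Sharp Threshold at Distortion Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareek and Risteski asked how large the encoder of a variational autoencoder must be relative to its decoder. Their answers cover bijective and many-to-one decoders, but not the usual case of a latent space embedded in a larger data space. We study this case for inverse Lipschitz decoders with a Gaussian prior. The existence of a useful small encoder has a sharp threshold in the distortion $K$, the ratio of the Lipschitz constant to the inverse Lipschitz constant. If $K<2$, an affine encoder explains at least a fraction $(4-K^2)/(3K^2)$ of the latent variance explained by the exact posterior, in every dimension and at every noise level. For every $K>2$, we construct ReLU decoders whose exact posterior explains almost all the variance, while encoders of polynomial size explain almost none. This lower bound assumes the hardness of sparse parities with noise. An unconditional version holds for polynomial encoders of nearly linear degree.

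## 1 Introduction

### 1.1 Background and Organization

A variational autoencoder (VAE) pairs a decoder $f:\mathbb R^l\to\mathbb R^t$ with an encoder that infers the latent variable from the data (Kingma & Welling, 2014). Training can succeed only if a good encoder of manageable size exists. Pareek & Risteski (2022) asked when this is so, and gave two answers. If $f$ is a smooth bi-Lipschitz bijection and the noise is small, an encoder of polynomial size approximates the posterior. If one-way permutations exist, some many-to-one decoders have no such encoder.

The first result needs $l=t$, and the second uses a decoder that discards information. Neither applies to an injective decoder with $l<t$, which is the situation that VAEs are designed for.

We approach this case through the inverse Lipschitz constraint of Kinoshita et al. (2023). They introduced it to keep the exact posterior away from the prior, and assumed that the encoder can represent that posterior. We show that the constraint also forces information about the latent variable into the *linear* part of the decoder, where a small encoder can read it. This mechanism works up to distortion two. Beyond that value, no small encoder works in general.

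### 1.2 Contributions

- We prove that every decoder of distortion $K<2$ has an affine encoder whose explained variance is within a constant factor of optimal. No smoothness, randomness or relation between $l$ and $t$ is required.
- For every $K>2$, we construct decoders with $t=l\,\mathrm{polylog}\,l$ whose latent variable is statistically recoverable but uncorrelated with the output of any small encoder. This assumes the hardness of noisy 3-XOR with $l\,\mathrm{polylog}\,l$ equations.
- We establish the same threshold unconditionally for encoders of degree up to $l/\mathrm{polylog}\,l$. We also extend the conditional lower bound to every inverse polynomial noise level, at constant distortion.

### 1.3 Related Works

Inversion of general ReLU generators is hard in the worst case (Lei et al., 2019; Keles & Hegde, 2023). Algorithms are known for random expansive weights (Hand & Voroninski, 2018), and for near-isometric generators under additional curvature conditions (Latorre et al., 2019; Nguyen et al., 2021). Like Pareek & Risteski (2022), we instead draw the latent variable from the prior and let the encoder depend arbitrarily on the decoder.

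Our upper bound is a spectral argument in the tradition of Enflo (1969). Klindt et al. (2026) use a related argument with positively correlated Gaussian pairs to prove linear identifiability. Positive correlations would give only $K<\sqrt2$ here, and the sharp value comes from a negative one.

Our lower bound starts from tensor PCA (Richard & Montanari, 2014) and the link between tensor completion and 3-XOR (Barak & Moitra, 2016). The new difficulty is to make a sparse cubic map bi-Lipschitz on all of $\mathbb R^l$ with no loss in distortion. The general extension theorem of Mahabadi et al. (2018) loses a factor of three. We use slow rotations, an idea that goes back to John (1961).

**Organization.** Section 2 gives the background and Section 3 the results. Section 4 constructs the hard decoders, and Section 5 works out an example. Appendix A contains the proofs, and Appendix B the standard tools.

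**Notation.** The Euclidean norm is $\|\cdot\|$. For an array $u$, $\operatorname{avg}u$ is the mean of its entries and $|u|=(\operatorname{avg}u^2)^{1/2}$. We put $\hat u=u/|u|$. Products and scalar functions act entrywise. The cosine of the angle between two vectors is $\cos(u,v)$, set to zero if either vanishes. Limits are taken as $l\to\infty$.

## 2 Preliminaries

### 2.1 Decoders and Encoders

We consider the model

$$z\sim N(0,I_l),\qquad x=f(z)+\sigma\xi,\qquad \xi\sim N(0,I_t),\tag{1}$$

with $z$ and $\xi$ independent. An encoder is a possibly randomized map $g:\mathbb R^t\to\mathbb R^l$.

**Definition 2.1 (small encoder).** A sequence of encoders is *small* if it is computed by randomized Boolean circuits of size $\mathrm{poly}(l)$ that read $x$ to $\mathrm{poly}(l)$ bits.

This includes stochastic neural networks of polynomial size evaluated in polynomial precision. The cost of training is unrestricted.

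### 2.2 Sparse Parities with Noise

Fix an odd integer $k\ge3$. A *random hypergraph* $H$ is a list of $m$ independent uniform $k$-tuples $e=(e_1,\dots,e_k)$ of distinct indices in $\{1,\dots,l\}$. Write $u^e=u_{e_1}\cdots u_{e_k}$.

The *planted distribution* on $\{\pm1\}^H$ is the law of $(s^e\nu_e)_{e\in H}$. Here $s$ is uniform on $\{\pm1\}^l$, and the $\nu_e$ are independent signs equal to $-1$ with probability $\eta$.

**Assumption 2.2 (arity $k$).** There is $\eta\in(0,1/2)$ such that the following holds for all $\delta,C>0$ and all $m\le l^{k/2-\delta}$. With probability $1-o(1)$ over $H$, no circuit of size $l^C$ distinguishes the planted distribution from the uniform one with advantage $1/C$.

This is the sparse learning-parity-with-noise conjecture, in the form where the circuit may depend on $H$. See Feige (2002), Alekhnovich (2003) and Applebaum et al. (2008) for its origins and variants.

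## 3 Theoretical Analysis

### 3.1 Assumptions and Problem Setting

#### 3.1.1 Generative Model

**Assumption 3.1.** The decoder is $L$-inverse Lipschitz and $M$-Lipschitz, with $L>0$:

$$L\|z-z'\|\le\|f(z)-f(z')\|\le M\|z-z'\|\qquad\text{for all }z,z'\in\mathbb R^l.$$

We call $K=M/L$ its *distortion*.

#### 3.1.2 Criterion

**Definition 3.2 (explained variance).** Let $R(g)=1-\mathbb E\|g(x)-z\|^2/l$, and let $R^*$ be its supremum over all encoders.

The prior mean has $R=0$, and the posterior mean attains $R^*$. We ask when a small encoder achieves a constant fraction of $R^*$.

### 3.2 Theoretical Guarantee

We first record what is possible without a size constraint.

**Proposition 3.3.** Under model (1) and Assumption 3.1,

$$1-\frac{4K^2\sigma^2}{L^2}\le R^*\le\frac{M^2}{M^2+\sigma^2}.$$

See Appendix A.1 for the proof. At any constant distortion, the data therefore determine $z$ accurately once $\sigma\ll L$. Our first theorem says that for $K<2$, a fixed share of this information is linear.

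**Theorem 3.4.** Under model (1) and Assumption 3.1 with $K<2$, let $J=\mathbb E[f(z)z^\top]$ and $g(x)=J^\top(x-\mathbb Ef(z))/(M^2+\sigma^2)$. For all $l$, $t$ and $\sigma\ge0$,

$$R(g)\ge\frac{4L^2-M^2}{3(M^2+\sigma^2)}\ge\frac{4-K^2}{3K^2}\,R^*.$$

See Appendix A.2 for the proof.

**Remark 3.5.** By Gaussian integration by parts, $J$ is the mean Jacobian. For the Brenier decoders of Kinoshita et al. (2023) with $l=t$, the bound $\nabla f\succeq LI$ survives averaging. In general, Jacobians at different points can cancel. We limit this cancellation by applying the inverse Lipschitz inequality to latent pairs of correlation $-1/2$.

The constant two cannot be improved, even with nonlinear encoders.

**Theorem 3.6.** Suppose Assumption 2.2 holds for $k=3$. Fix $K>2$ and $\delta>0$, and let $\sigma=\sigma_l\in[l^{-1/4+\delta},1]$. There are ReLU decoders of bounded depth and polynomial size, with $t\le\sigma^{-2}l\,\mathrm{polylog}\,l$, $L\ge1/2$ and distortion at most $K$, such that every small encoder satisfies

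$$\Pr\big(\cos(g(x),z)\ge\gamma\big)\to0\qquad\text{for every }\gamma>0.\tag{2}$$

In particular, $R(g)\le o(1)$.

See Appendix A.5 for the proof. For $\sigma=1/\log l$, we have $R^*\to1$, and the assumption is used only with $m=l\,\mathrm{polylog}\,l$. Theorems 3.4 and 3.6 thus locate the threshold at $K=2$.

**Polynomial Encoders.** For a restricted class of encoders, no conjecture is needed.

**Theorem 3.7.** There is a constant $C$ with the following property. For every $K>2$, there are decoders of distortion at most $K$ with $L\ge1/2$, computable with $l\,\mathrm{polylog}\,l$ scalar operations, such that $R(g)\le o(1)$ uniformly over all $\sigma\ge0$ and all polynomial maps $g$ of degree at most $l/(\log l)^C$.

See Appendix A.6 for the proof. Degree one suffices below distortion two, whereas nearly linear degree can fail above it.

**General Case.** A larger constant distortion permits smaller noise. For odd $k$, set

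$$\kappa_k=\min_{-1\le q\le1}(1+q+\dots+q^{k-1}),\qquad K_k=\sqrt{k/\kappa_k}.$$

Writing the sum as $(1-q^k)/(1-q)$ shows that $1/2\le\kappa_k\le1$. Also $\kappa_3=3/4$, so $K_3=2$.

**Theorem 3.8.** Under Assumption 2.2 for an odd $k\ge3$, Theorem 3.6 holds for every $K>K_k$ and $\sigma\in[l^{-(k-2)/4+\delta},1]$.

**Expansion to Total Variation.** The lower bound also applies to the criterion of Pareek & Risteski (2022).

**Corollary 3.9.** In Theorem 3.6 or 3.8, suppose $\sigma\to0$. If $q(\cdot\mid x)$ is the output law of a small encoder and $p(\cdot\mid x)$ is the posterior, then $\mathbb E\,d_{\rm TV}(q(\cdot\mid x),p(\cdot\mid x))\to1$. The same holds if $q$ is sampled by a small encoder up to Euclidean error $O(1)$.

Both statements are proved in Appendix A.5.

### 3.3 Discussion

An inverse Lipschitz constraint makes the latent variable identifiable at every distortion. It guarantees a useful small encoder only when the Lipschitz constant is controlled as well, and the critical ratio is two.

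The results have three limits. First, Theorem 3.4 gives a constant fraction of the optimal explained variance. Whether small encoders approximate the whole posterior for $1<K<2$ remains open. Second, the lower bound against general circuits is conditional, and it needs positive noise, since noiseless parities yield to Gaussian elimination. Third, the endpoint $K=2$ is not covered by Assumption 2.2. Section 5 relates it to tensor PCA.

## 4 Implementation

We now construct the decoders of Theorems 3.6–3.8.

### 4.1 Tensor Powers and Gates

Let $T(v)=|v|\,\hat v^{\otimes k}$, with $T(0)=0$. If $r=|v|$, $r'=|v'|$ and $q=\cos(v,v')$, then

$$|v-v'|^2=(r-r')^2+2rr'(1-q),\qquad |T(v)-T(v')|^2=(r-r')^2+2rr'(1-q^k).\tag{3}$$

Hence

$$\kappa_k|v-v'|^2\le|T(v)-T(v')|^2\le k|v-v'|^2.\tag{4}$$

We keep only the entries $T(v)_H$ indexed by a random hypergraph with $m=Dl$ tuples. This can violate (4) in two ways. The vector $v$ may be concentrated on few coordinates, or the neighbours of one coordinate may be unusually large or small. We measure the second effect by

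$$\omega_a(v)=\frac1D\sum_{e\ni a}\ \prod_{b\in e\setminus\{a\}}\hat v_b^2-k,\qquad a=1,\dots,l.$$

To handle such inputs, we divert the offending coordinates into linear outputs.

**Definition 4.1 (gate).** Given angles $\theta(u)\in\mathbb R^l$, a *gate* splits $u$ into the *passed part* $u\cos\theta(u)$ and the *diverted part* $u\sin\theta(u)$. Zero entries are sent to zero.

### 4.2 The Sparse Decoder and its ReLU Variant

Fix $\varepsilon\in(0,1/10)$ and three smooth functions:

- $\vartheta:\mathbb R\to[0,\pi/2]$ is $\sqrt\varepsilon$-Lipschitz, vanishes on $(-\infty,0]$, and equals $\pi/2$ on $[\log A,\infty)$ for some $A=A(\varepsilon)$.
- $\tau:\mathbb R\to[0,\pi/2]$ vanishes on $(-\infty,\varepsilon]$ and equals $\pi/2$ on $[2\varepsilon,\infty)$.
- $\varphi:[-k,\infty)\to[0,\sqrt k]$ vanishes on $[-\varepsilon,\infty)$. For $w\le0$ it satisfies $\varphi(w)^2\le-w$, with equality when $w\le-2\varepsilon$.

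**Definition 4.2 (sparse decoder).** Apply three gates to $z$, each acting on the passed part of the previous one, with angles

$$\theta^{(1)}_a(u)=\vartheta\Big(\log\frac{|u_a|}{\log l}\Big),\qquad\theta^{(2)}_a(u)=\vartheta\Big(\log\frac1{2|u|}\Big),\qquad\theta^{(3)}_a(u)=\tau(\omega_a(u)).$$

Let $v$ be the last passed part and $d_1,d_2,d_3$ the diverted parts. Define

$$f_H(z)=\big(D^{-1/2}T(v)_H,\ v\,\varphi(\omega(v)),\ d_1,\ d_2,\ d_3\big)\in\mathbb R^{m+4l},$$

where the first two blocks vanish if $v=0$.

Consider the set

$$\Omega=\{z:\ \|z\|_\infty\le\log l,\ \ |z|\ge1/2,\ \ \|\omega(z)\|_\infty\le\varepsilon\},$$

which is invariant under sign changes of the coordinates. All angles vanish on $\Omega$, and so does $\varphi(\omega)$. Therefore

$$f_H(z)=\Big(\big(D^{-1/2}|z|^{1-k}z^e\big)_{e\in H},0,0,0,0\Big)\qquad\text{for }z\in\Omega.\tag{5}$$

**Proposition 4.3.** There is $C_0=C_0(k)$ such that, if $D\ge(\log l)^{C_0}$, then with probability $1-o(1)$ over $H$:

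1. For all $z\ne z'$,
$$(\kappa_k-3\varepsilon)(1-\varepsilon)^3\le\frac{\|f_H(z)-f_H(z')\|^2}{\|z-z'\|^2}\le(k+4\varepsilon)(1+\varepsilon)^3.$$
2. $\Pr_z(z\in\Omega)=1-o(1)$.

**Proposition 4.4.** Suppose $D\le\mathrm{poly}(l)$. For every $C$, there is a ReLU network $\tilde f$ of bounded depth and polynomial size such that $\tilde f-f_H$ is bounded in norm by $l^{-C}$ and is $l^{-C}$-Lipschitz.

See Appendices A.3 and A.4 for the proofs.

### 4.3 Discussion

The first two gates prevent $v$ from being concentrated on few coordinates. The third removes coordinates to which $T(v)_H$ is too sensitive. The block $v\varphi(\omega(v))$ restores sensitivity where it is too low. These corrections reveal coordinates of $z$, but only on an event of vanishing prior probability. On typical inputs, the signs of $z$ enter only through parities.

## 5 Example

Take $k=3$ and the dense decoder $f(z)=(az,\ b\,l^{-1}T(z))$. By (4), it satisfies Assumption 3.1 with $L^2=a^2+3b^2/4$ and $M^2=a^2+3b^2$. Rotation invariance gives

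$$\mathbb E[T(z)_{hij}z_n]=\frac l{l+2}(\delta_{hi}\delta_{jn}+\delta_{hj}\delta_{in}+\delta_{hn}\delta_{ij}),$$

and hence

$$\frac{\|J\|_F^2}{l}=a^2+\frac{3b^2}{l+2}=\frac{4L^2-M^2}3+O(1/l).$$

The key inequality (7) behind Theorem 3.4 is thus asymptotically an equality for every $K\in[1,2]$.

When $a=0$, the distortion is exactly two and model (1) is tensor PCA with a randomly scaled spike. That problem is conjectured to be hard for $\sigma\ge l^{-1/4+\delta}$, which would put the endpoint on the hard side.

## 6 Conclusion

We determined when a bound on the distortion of a decoder guarantees a useful small encoder. Below two, the inverse Lipschitz constraint yields an affine encoder within a constant factor of optimal. Above two, assuming sparse parities with noise are hard, the latent variable can be identifiable and yet out of reach of every small encoder.

## References

- Alekhnovich, M. More on average case vs approximation complexity. FOCS, 2003.
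- Applebaum, B., Ishai, Y., Kushilevitz, E. On pseudorandom generators with linear stretch in NC⁰. *Computational Complexity*, 2008.
- Barak, B., Moitra, A. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.
- Brennan, M., Bresler, G., Huleihel, W. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.
- Enflo, P. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Arkiv för Matematik*, 1969.
- Feige, U. Relations between average case complexity and approximation complexity. STOC, 2002.
- Friedman, J., Kahn, J., Szemerédi, E. On the second eigenvalue in random regular graphs. STOC, 1989.
- Hand, P., Voroninski, V. Global guarantees for enforcing deep generative priors by empirical risk. COLT, 2018.
- John, F. Rotation and strain. *Comm. Pure Appl. Math.*, 1961.
- Keles, F. D., Hegde, C. On the fine-grained hardness of inverting generative models. arXiv:2309.05795, 2023.
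- Kingma, D. P., Welling, M. Auto-encoding variational Bayes. ICLR, 2014.
- Kinoshita, Y., Oono, K., Fukumizu, K., Yoshida, Y., Maeda, S. Controlling posterior collapse by an inverse Lipschitz constraint on the decoder network. ICML, 2023.
- Klindt, D., LeCun, Y., Balestriero, R. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
- Latorre, F., Eftekhari, A., Cevher, V. Fast and provable ADMM for learning with generative priors. NeurIPS, 2019.
- Lei, Q., Jalal, A., Dhillon, I. S., Dimakis, A. G. Inverting deep generative models, one layer at a time. NeurIPS, 2019.
- Mahabadi, S., Makarychev, K., Makarychev, Y., Razenshteyn, I. Nonlinear dimension reduction via outer bi-Lipschitz extensions. STOC, 2018.
- Nguyen, T. V., Jagatap, G., Hegde, C. Provable compressed sensing with generative priors via Langevin dynamics. arXiv:2102.12643, 2021.
- Pareek, D., Risteski, A. The effects of invertibility on the representational complexity of encoders in variational autoencoders. ICLR, 2022.
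- Richard, E., Montanari, A. A statistical model for tensor PCA. NeurIPS, 2014.
- Schoenebeck, G. Linear level Lasserre lower bounds for certain k-CSPs. FOCS, 2008.
- Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Vitale, R. A. Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.*, 2000.

## A Proof of Theorems and Propositions

### A.1 Proof of Proposition 3.3

Both bounds follow standard arguments, and both are trivial for $\sigma=0$.

Let $z+h^*$ minimize $\|x-f(\cdot)\|$. Comparing with $z$ gives

$$L^2\|h^*\|^2\le\|f(z+h^*)-f(z)\|^2\le2\sigma\langle\xi,f(z+h^*)-f(z)\rangle.$$

Thus

$$\tfrac12L^2\|h^*\|^2\le\sup_h\big\{2\sigma\langle\xi,f(z+h)-f(z)\rangle-\tfrac12L^2\|h\|^2\big\}.$$

By Fact B.2, the expected supremum does not decrease if the inner product is replaced by $M\langle\xi',h\rangle$ with $\xi'\sim N(0,I_l)$. It then equals $2\sigma^2M^2l/L^2$, which proves the lower bound.

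The upper bound is the van Trees inequality. As in Kinoshita et al. (2023), write the posterior score as the prior score plus the likelihood score:

$$\psi=\nabla_z\log p(z\mid x)=-z+\sigma^{-1}\nabla f(z)^\top\xi.$$

Then $\mathbb E\|\psi\|^2\le l(1+M^2/\sigma^2)$. Integration by parts in $z$ gives $\mathbb E\langle g(x)-z,\psi\rangle=l$ for every square integrable encoder. By Cauchy–Schwarz, $\mathbb E\|g(x)-z\|^2\ge l\sigma^2/(M^2+\sigma^2)$. ∎

### A.2 Proof of Theorem 3.4

Let $f_j$ be the Hermite component of $f$ of degree $j$, and put $w_j=\mathbb E\|f_j(z)\|^2/l$. Then $f_1(z)=Jz$ and $w_1=\|J\|_F^2/l$.

Let $z,z'$ be standard Gaussian vectors with correlation $q\in(-1,1)$. We have $\mathbb E\|z-z'\|^2=2l(1-q)$, and Fact B.1 gives $\mathbb E\|f(z)-f(z')\|^2=2l\sum_jw_j(1-q^j)$. Assumption 3.1 therefore implies

$$L^2\le\sum_{j\ge1}w_j\frac{1-q^j}{1-q}\le M^2.\tag{6}$$

Letting $q\uparrow1$ gives $\sum_jjw_j\le M^2$.

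At $q=-1/2$, the coefficient of $w_j$ equals $1$ for $j=1$, equals $1/2$ for $j=2$, and is at most $3/4$ for $j\ge3$. It is thus at most $j/4$ for every $j\ge2$. Consequently $L^2\le\frac34w_1+\frac14M^2$, that is,

$$\frac{\|J\|_F^2}l\ge\frac{4L^2-M^2}3.\tag{7}$$

Put $S=M^2+\sigma^2$. The Poincaré inequality gives $\operatorname{Cov}(x)\preceq SI_t$, so $\mathbb E\|g(x)\|^2\le\|J\|_F^2/S$. Moreover $\mathbb E\langle g(x),z\rangle=\|J\|_F^2/S$. Hence $R(g)\ge\|J\|_F^2/(lS)$. Now apply (7) and Proposition 3.3. ∎

### A.3 Proof of Proposition 4.3

Put $D_0=(\log l)^{C_0}$, where $C_0\ge2k+3$ is fixed below. For a tensor $X$ of order $k$, let

$$\operatorname{Err}(X)=\operatorname{avg}X_H-\operatorname{avg}X.$$

**Lemma A.1.** With probability $1-o(1)$ over $H$, the following holds with $\lambda=O_k(D_0^{-1/6})$. For all $u_1,\dots,u_k\in\mathbb R^l$ and $i\ne j$,

$$|\operatorname{Err}(u_1\otimes\dots\otimes u_k)|\le\lambda\,|u_i|\,|u_j|\prod_{h\ne i,j}\|u_h\|_\infty.\tag{8}$$

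*Proof.* We separate small and large entries, as in Friedman et al. (1989).

For fixed sign vectors, the expectation of $\operatorname{Err}$ is at most $k^2/l$ in absolute value. By Hoeffding's inequality, a deviation larger than $2\sqrt{k/D}$ has probability at most $2\exp(-2kl)$. A union bound over the $2^{kl}$ choices and multilinearity give, with probability $1-o(1)$,

$$|\operatorname{Err}(u_1\otimes\dots\otimes u_k)|\le O_k(D_0^{-1/2})\prod_h\|u_h\|_\infty\quad\text{for all }u_1,\dots,u_k.\tag{9}$$

Next let $P=D^{-1}\sum_e\mathbf 1_{e_i}\mathbf 1_{e_j}^\top$, where $\mathbf 1_a$ is a coordinate vector. Its mean has entries $1/(l-1)$ off the diagonal and zero on it. Fact B.3 with $b=2/D$ and $V=1/D$ gives $\|P-\mathbb EP\|_{\rm op}\le D_0^{-1/6}$ with probability $1-o(1)$. For nonnegative vectors $u,v$, it follows that

$$\operatorname{avg}_{e\in H}u_{e_i}v_{e_j}=l^{-1}u^\top Pv\le2\operatorname{avg}u\operatorname{avg}v+D_0^{-1/6}|u||v|.\tag{10}$$

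Normalize all the norms on the right of (8) to one. Split $u_i$ and $u_j$ into their entries of absolute value at most $Q=D_0^{1/6}$ and the rest. By (9), the term with both small parts is $O_k(Q^2D_0^{-1/2})$. A large part has mean absolute value at most $1/Q$. By (10), each of the three other terms is therefore at most $3/Q+D_0^{-1/6}$. ∎

Assume (8) from now on. Put $B=2A^2\log l$ and $\mathcal C_B=\{u:\|u\|_\infty\le B|u|\}$. We write $\iota$ for any bound of the form $C(k,\varepsilon)\lambda B^{c(k)}$. The finitely many exponents $c(k)$ below do not depend on $C_0$. We may thus choose $C_0$ so large that every $\iota$ tends to zero.

**Lemma A.2.** Let $y,y'\in\mathcal C_{2B}$ with $|y|=|y'|=1$, and let $\Delta=y-y'$. Then

$$|\omega(y)|\le\iota,\qquad|\omega(y)-\omega(y')|\le\iota|\Delta|.\tag{11}$$

For real $\alpha,\beta$, the tensor $X=\alpha y^{\otimes k}+\beta(y^{\otimes k}-y'^{\otimes k})$ satisfies

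$$\big|\,|X_H|^2-|X|^2-\beta^2\operatorname{avg}(\Delta^2\omega(y))\,\big|\le\iota(\alpha^2+\beta^2|\Delta|^2).\tag{12}$$

*Proof.* Since $\operatorname{avg}y^2=1$, every $u\in\mathbb R^l$ satisfies

$$\operatorname{avg}(u\,\omega(y))=\sum_{i=1}^k\operatorname{Err}\big((y^2)^{\otimes(i-1)}\otimes u\otimes(y^2)^{\otimes(k-i)}\big).\tag{13}$$

By (8), this is at most $\iota|u|$. The difference between (13) for $y$ and for $y'$ telescopes into terms with one factor $u$ and one factor $y^2-y'^2$. As $|y^2-y'^2|\le4B|\Delta|$, that difference is at most $\iota|u||\Delta|$. Duality gives (11).

For (12), write $y^{\otimes k}-y'^{\otimes k}=\sum_iX_i$ with $X_i=y'^{\otimes(i-1)}\otimes\Delta\otimes y^{\otimes(k-i)}$. We have $|X_H|^2-|X|^2=\operatorname{Err}(X^2)$, and entrywise products of rank-one tensors have rank one. Expand $X^2$ and apply (8):

- The term $(y^{\otimes k})^2$ has error at most $\iota$.
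- Each term $y^{\otimes k}X_i$ has one factor containing $\Delta$, so its error is at most $\iota|\Delta|$.
- Each term $X_iX_j$ with $i\ne j$ has two such factors, so its error is at most $\iota|\Delta|^2$.
- In $X_i^2$, replace the factors $y'^2$ by $y^2$ one at a time. Each replacement costs at most $\iota|\Delta^2|\,|y^2-y'^2|$. Both norms are at most $4B|\Delta|$, so the cost is at most $\iota|\Delta|^2$.

By (13), the modified terms of the last kind sum to $\operatorname{avg}(\Delta^2\omega(y))$. ∎

**Lemma A.3.** For large $l$, each gate changes squared distances between its possible inputs by a factor in $[1-\varepsilon,1+\varepsilon]$, where the squared distances of its two parts are added. The last passed part lies in

$$U=\{v\in\mathcal C_{2B}:\ \omega_a(v)\le3\varepsilon\text{ whenever }v_a\ne0\}.$$

*Proof.* Take inputs $u,u'$ with angles $\theta,\theta'$. The squared distance $|u-u'|^2$ changes by $2\operatorname{avg}\big(uu'(1-\cos(\theta-\theta'))\big)$. It suffices to prove

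$$\operatorname{avg}_a|u_au'_a|(\theta_a-\theta'_a)^2\le\varepsilon|u-u'|^2.\tag{14}$$

We use $ab\log^2(a/b)\le(a-b)^2$ for $a,b>0$. For the first gate, apply it to each pair $|u_a|,|u'_a|$. For the second, apply it to $|u|,|u'|$ and use $\operatorname{avg}_a|u_au_a'|\le|u||u'|$.

The first passed part has entries bounded by $A\log l$. The second gate multiplies it by a scalar, which vanishes when $|u|\le1/(2A)$. The inputs of the third gate therefore lie in $\mathcal C_B$.

For the third gate, (11) bounds the left side of (14) by $\iota|u||u'||\hat u-\hat u'|^2$. By (3), this is at most $\iota|u-u'|^2$.

Finally, let $v$ be the passed part of a nonzero $u\in\mathcal C_B$. Since $\tau$ is Lipschitz and $\tau(0)=0$, (11) gives $|u\sin\theta|\le\iota|u|$. Hence $|v|\ge(1-\iota)|u|$. As $|v_a|\le|u_a|$ for all $a$, we obtain $v\in\mathcal C_{2B}$ and

$$\omega_a(v)+k\le(1+\iota)(\omega_a(u)+k).$$

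If $v_a\ne0$, then $\omega_a(u)<2\varepsilon$, and so $\omega_a(v)\le3\varepsilon$. ∎

*Proof of part 1.* Take $v=ry$ and $v'=r'y'$ in $U$, with $r\ge r'\ge0$, $r>0$ and $|y|=|y'|=1$. If $r'=0$, choose $y'=y$. Put $\alpha=r-r'$, $\beta=r'$, $\Delta=y-y'$ and $d=|v-v'|$. By (3), $\alpha^2+\beta^2|\Delta|^2\le d^2$. The tensor $X$ of Lemma A.2 equals $T(v)-T(v')$.

Write $\phi=\varphi(\omega(y))$ and $\phi'=\varphi(\omega(y'))$. Then

$$v\phi-v'\phi'=\beta\Delta\phi+\alpha y\phi+\beta y'(\phi-\phi').$$

The function $\varphi$ is bounded and Lipschitz, with $\varphi(0)=0$. By (11), the last two terms have norm at most $\iota d$. Together with (12), this shows that

$$|T(v)_H-T(v')_H|^2+|v\phi-v'\phi'|^2\tag{15}$$

differs by at most $\iota d^2$ from

$$|T(v)-T(v')|^2+\beta^2\operatorname{avg}\big(\Delta^2(\omega(y)+\phi^2)\big).$$

The choice of $\varphi$ gives $-2\varepsilon\le\omega_a(y)+\phi_a^2\le\max(\omega_a(y),0)$. If $\Delta_a\ne0$, then $y_a\ne0$ or $y'_a\ne0$. The definition of $U$ then gives $\omega_a(y)\le3\varepsilon+|\omega_a(y)-\omega_a(y')|$. Moreover,

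$$\operatorname{avg}_a\Delta_a^2|\omega_a(y)-\omega_a(y')|\le4B|\Delta|\,|\omega(y)-\omega(y')|\le\iota|\Delta|^2.$$

By (4), the quantity (15) therefore lies between $(\kappa_k-3\varepsilon)d^2$ and $(k+4\varepsilon)d^2$ for large $l$. This is also true when $v=v'=0$.

Now $\|f_H(z)-f_H(z')\|^2/l$ equals (15) plus $\sum_i|d_i-d_i'|^2$. By Lemma A.3, $d^2+\sum_i|d_i-d'_i|^2$ lies between $(1-\varepsilon)^3|z-z'|^2$ and $(1+\varepsilon)^3|z-z'|^2$. Since $\kappa_k\le1\le k$, part 1 follows.

*Proof of part 2.* The first two conditions in $\Omega$ hold with probability $1-o(1)$. Fix such a $z$, so that $\|\hat z\|_\infty\le2\log l$.

Over the choice of $H$, the quantity $\omega_a(z)+k$ is a sum of independent terms in $[0,(2\log l)^{2k}/D]$. Its mean is $k+O_k((\log l)^{2k}/l)$. Bernstein's inequality gives

$$\Pr_H(|\omega_a(z)|>\varepsilon)\le2\exp\big(-c(k,\varepsilon)D/(\log l)^{2k}\big)\le l^{-2}.$$

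A union bound over $a$ gives $\Pr_{H,z}(z\notin\Omega)=o(1)$. Markov's inequality completes the proof. ∎

### A.4 Proof of Proposition 4.4

The first gate acts coordinatewise. Its passed part is smooth and compactly supported, and its diverted part is the identity plus such a function. All later quantities are thus bounded by $\mathrm{poly}(l)$.

Let $u$ be the first passed part. The later normalizations divide by $|u|$ and by $|\hat u\cos\tau(\omega(u))|$. Every output that uses them carries the factor $|u|\cos\theta^{(2)}(u)$, which is a smooth function of $|u|^2$. Where this factor is nonzero, the two divisors are at least $1/(2A)$ and $1/2$, by the proof of Lemma A.3. We may therefore extend the inverse square roots smoothly below these values without changing $f_H$.

Products can be expressed through squares. Hence $f_H$ is a composition of boundedly many layers of polynomial width. Each layer is affine, or applies scalar functions whose first two derivatives are polynomially bounded on the relevant intervals.

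Replace each scalar function $\chi$ by its piecewise linear interpolant $\tilde\chi$ of mesh $l^{-C'}$. This is a ReLU network of polynomial size, and $\tilde\chi-\chi$ has supremum and Lipschitz constant at most $l^{-C'}\mathrm{poly}(l)$. If $h$ and $\tilde h$ are the exact and approximate inputs of a unit, then

$$\tilde\chi\circ\tilde h-\chi\circ h=(\tilde\chi-\chi)\circ\tilde h+(\chi\circ\tilde h-\chi\circ h).$$

By the bounds on $\chi'$ and $\chi''$, each layer multiplies the two errors by at most a polynomial independent of $C'$. A sufficiently large $C'$ proves the claim for every $H$ satisfying (8), which is the only case we use. ∎

### A.5 Proof of Theorems 3.6 and 3.8 and Corollary 3.9

It suffices to treat a general odd $k$.

*Choice of the decoder.* Choose $\varepsilon$ so small that Proposition 4.3 gives distortion strictly below $K$ and $L>1/2$. Set $D=\lceil\sigma^{-2}(\log l)^{C_0}\rceil$, so that $m\le l^{k/2-\delta}$ for large $l$.

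By diagonalization, Assumption 2.2 also holds for some sequence $C=C_l\to\infty$. Fix hypergraphs satisfying this, (8) and Proposition 4.3. The decoder is the network $\tilde f$ of Proposition 4.4, chosen with $\sup\|\tilde f-f_H\|=o(\sigma)$. The laws of $(z,x)$ under $\tilde f$ and $f_H$ differ by $o(1)$ in total variation, so it is enough to prove (2) for $f_H$.

Suppose that a small encoder achieves $\cos(g(x),z)\ge\gamma$ with probability at least a constant $c>0$, for infinitely many $l$. We build a distinguisher with input $b\in\{\pm1\}^H$.

*Simulating the data.* We convert noisy bits into Gaussians, in the spirit of Brennan et al. (2018). Draw $\rho\in\mathbb R^l$ with independent half-normal entries. If $b$ is planted with secret $s$, then $z=s\rho$ is standard Gaussian. Put

$$\mu_e=D^{-1/2}|\rho|^{1-k}\rho^e.$$

When $\rho\in\Omega$, (5) says that the first block of $f_H(z)$ is $(\mu_es^e)_e$. In that case also $\mu_e\le\sigma/\log l$ for large $l$.

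Draw independent $Y_e\sim N(\mu_e,\sigma^2)$. Given $|Y_e|$, the probability that $Y_e<0$ is

$$\pi_e=\big(1+\exp(2\mu_e|Y_e|/\sigma^2)\big)^{-1}.$$

With probability $1-o(1)$, all $|Y_e|$ are $O(\sigma\sqrt{\log l})$, and so all $\pi_e$ lie in $[\eta,1/2]$. Reject if some $\pi_e<\eta$.

Otherwise, flip $b_e$ with probability $(\pi_e-\eta)/(1-2\eta)$ and multiply it by $|Y_e|$ to obtain $x_e$. In the planted case, the sign of $x_e$ differs from $s^e$ with probability exactly $\pi_e$. Up to the rejection event, $x_e$ thus has the law of $s^eY_e$, which is $N(\mu_es^e,\sigma^2)$.

Fill the remaining $4l$ coordinates with Gaussian noise. In the planted case, $(z,x)$ is then within $o(1)$ of model (1) in total variation.

*Rounding the output.* Reject if $g(x)=0$. Otherwise let $h=g(x)/|g(x)|$ and $Q=64/\gamma^2$. Clip the entries of $\rho h$ to $[-Q,Q]$ and divide by $Q$, obtaining $u\in[-1,1]^l$.

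With probability $1-o(1)$, we have $|\rho|\ge1/2$ and $\operatorname{avg}\rho^6\le16$. By Hölder's inequality, the mean clipping error is then at most

$$Q^{-1/2}\operatorname{avg}_a|\rho_ah_a|^{3/2}\le Q^{-1/2}(\operatorname{avg}\rho^6)^{1/4}\le\gamma/4.$$

If also $\cos(g(x),z)\ge\gamma$, then $\operatorname{avg}(s\rho h)\ge\gamma/2$. Hence

$$\operatorname{avg}(su)\ge\gamma/(4Q)=:\gamma'.$$

*The test.* Accept if $\operatorname{avg}_eb_eu^e\ge(1-2\eta)\gamma'^k/2$.

The statistic is affine in each coordinate of $u$, so its largest deviation from its mean over $[-1,1]^l$ occurs at a vertex. By Hoeffding's inequality and a union bound over the $2^l$ vertices, that deviation is at most $2/\sqrt D$ with probability $1-o(1)$. This bound is uniform in $u$, so it applies although $u$ depends on $b$.

For uniform $b$, the mean is zero, and the test accepts with probability $o(1)$. For planted $b$, the mean given $s$ is $(1-2\eta)\operatorname{avg}_e(su)^e$. By (8), this equals $(1-2\eta)(\operatorname{avg}su)^k+o(1)$. The test then accepts with probability at least $c-o(1)$.

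All steps can be performed in polynomial precision. Indeed, the coordinates of $x$ have polynomially bounded densities, so their roundings change with probability $o(1)$. Fixing the random bits by averaging gives a circuit of polynomial size with advantage $c-o(1)$. This contradiction proves (2).

*Explained variance.* If $\cos(g(x),z)<\gamma$, then $\|g(x)-z\|^2\ge(1-\gamma^2)\|z\|^2$. By (2) and Cauchy–Schwarz, $R(g)\le\gamma^2+o(1)$ for every $\gamma>0$.

*Total variation.* Given $x$, let $z'$ be an independent draw from the posterior. Proposition 3.3 gives $\mathbb E\|z-z'\|^2=2l(1-R^*)=o(l)$. Thus $\|z-z'\|\le\sqrt l/4$ with probability $1-o(1)$.

For a draw from $q(\cdot\mid x)$, the same event has probability $o(1)$. Indeed, outside an event of vanishing probability, it would force $\cos(g(x),z)\ge1/2$, contrary to (2). Both draws are independent of $z$ given $x$. The two probabilities therefore differ by at most the expected total variation distance. ∎

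### A.6 Proof of Theorem 3.7

Use $f_H$ with $k=3$, $D=\lceil(\log l)^{C_0}\rceil$ and small $\varepsilon$. Let $d=cl/D^2$ for a small absolute constant $c$. Call an index $a$ *exposed* if $\prod_{e\in S}s^e=s_a$ for all sign vectors $s$, for some set $S$ of at most $d$ tuples of $H$. We count exposed indices by the usual argument for random XOR formulas (Schoenebeck, 2008).

If a set of $j$ tuples exposes an index, then all but one of its $3j$ positions can be paired so that paired positions hold equal indices. There are at most $(3jl)^{(3j+1)/2}$ such sequences. Each has probability at most $(2/l^3)^j$. Since $\binom mj\le(3Dl/j)^j$, the expected number of exposed indices is at most

$$\sum_{1\le j\le d}\sqrt{3jl}\,\Big(18D\sqrt{3j/l}\Big)^j=O(\sqrt l).$$

We may therefore fix $H$ that satisfies Proposition 4.3 and has at most $l^{2/3}$ exposed indices.

Write $z=s\rho$ as before, and condition on $\rho\in\Omega$ and on $\xi$. By (5), a polynomial of degree at most $d$ in $x$ is a linear combination of products $\prod_{e\in S}s^e$ over sets of at most $d$ tuples. If $a$ is not exposed, all these products are orthogonal to $s_a$. Hence

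$$\mathbb E[(g_a(x)-z_a)^2\mid\rho,\xi]\ge\rho_a^2.$$

Summing over the indices that are not exposed gives

$$\mathbb E\|g(x)-z\|^2\ge(l-l^{2/3})\big(1-\sqrt{3\Pr(z\notin\Omega)}\big)=(1-o(1))\,l.$$

This bound depends on neither $g$ nor $\sigma$. Finally, Definition 4.2 uses $O(m)$ scalar operations. ∎

## B Standard Inequalities

**Fact B.1 (Mehler and Poincaré).** Let $z,z'$ be jointly Gaussian standard vectors with $\mathbb E[z'z^\top]=qI$. If $f$ is square integrable with Hermite components $f_j$, then $\mathbb E\langle f(z),f(z')\rangle=\sum_jq^j\mathbb E\|f_j(z)\|^2$. Every real $M$-Lipschitz function of $z$ has variance at most $M^2$.

**Fact B.2 (Sudakov–Fernique; Vitale, 2000).** Let $X$ and $Y$ be centered separable Gaussian processes with $\mathbb E(X_h-X_{h'})^2\le\mathbb E(Y_h-Y_{h'})^2$ for all $h,h'$. For deterministic continuous shifts $c_h$, we have $\mathbb E\sup_h(X_h+c_h)\le\mathbb E\sup_h(Y_h+c_h)$.

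**Fact B.3 (matrix Bernstein; Tropp, 2012).** Let $Z_i$ be independent centered $l\times l$ matrices with $\|Z_i\|_{\rm op}\le b$. Suppose that $\sum_i\mathbb EZ_iZ_i^\top$ and $\sum_i\mathbb EZ_i^\top Z_i$ have operator norm at most $V$. For every $r>0$,

$$\Pr\Big(\Big\|\sum_iZ_i\Big\|_{\rm op}\ge r\Big)\le2l\exp\Big(-\frac{r^2}{2V+2br/3}\Big).$$
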